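# Optimal Sampling Frequencies for Safe Online Learning with Initially Infeasible Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function certifies an input only once the dynamics are known well enough. Capone, Cosner, Ames and Hirche showed that an unknown system without a backup controller can still be kept safe, by exploring at a high frequency whenever the certificate is infeasible. This paper determines how high that frequency has to be. For a feasibility margin $\epsilon$, the best previous guarantee asks for at least order $\epsilon^{-3}$, and for Matérn kernels its exponent grows with the state dimension. If the state is measured exactly, as in that work, we obtain safety with certainty at frequency $\epsilon^{-1}$, up to a logarithmic factor that disappears for polytopic input sets. If the controller must learn from noisy derivatives, we obtain $\epsilon^{-2}$ up to logarithms for squared-exponential kernels, and $\epsilon^{-2-2/(2\nu+1)}$ for Matérn-$\nu$ kernels in every dimension. Only finitely many data points are collected. Lower bounds show that none of the three exponents can be improved.

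## I. Introduction

Control barrier functions (CBFs) reduce safety to a constraint on the input [3]. When the dynamics are learned, e.g., with a Gaussian process (GP), this constraint is tightened by a bound on the model error and may become infeasible [4]. The same obstacle arises for Lipschitz models built from state differences [5]. The recent guarantee of Mesbah and Verginis [6], for instance, presupposes a feasible robust constraint. Ray et al. [7] avoid the obstacle, but need to know the singular vectors of the input matrix.

Capone et al. [1] proposed to apply an upper-confidence-bound input whenever the constraint is infeasible. Their Theorem 1 states that, with fast enough sampling, the system stays safe with probability $1-\delta$ and collects finitely many data. To our knowledge, the strongest established form of this result is [2, Theorem 3.2]. It collects $N$ points, where $N\gtrsim\gamma_N^2/\epsilon^2$ and $\gamma_N$ is the maximal information gain, at a frequency of order $N/\epsilon$. Both analyses let every exploratory step move toward the boundary at full speed, so all learning must fit into a single approach. Neither gives a lower bound.

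Here we charge an exploratory input only for its suboptimality, and let good inputs restore the distance to the boundary. The controller then only has to keep up with the dynamics along a short piece of its own trajectory. This gives a deterministic guarantee for exact state measurements (Theorem 1) and a high-probability guarantee for noisy derivatives and any continuous kernel (Theorem 2). Theorem 3 shows that the resulting exponents are optimal.

Section II contains the setting and preliminary results. Sections III and IV present the two algorithms, and Section V the lower bounds. Sections VI and VII discuss the results and compare them with [1], [2]. Section VIII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and $\log$ is the natural logarithm.

## II. Background and Problem Setting

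We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,$$
with $\mathcal X$ open, $\mathcal U$ compact, and $f,g$ unknown and locally Lipschitz. A known continuously differentiable function $h$ defines the safe set $\mathcal C=\{h\ge0\}\subset\mathcal X$. A trajectory is *safe* if it never leaves $\mathcal C$. We write $d=m+1$ and
$$\dot h(x,u)=\tfrac{\partial h}{\partial x}(x)\big(f(x)+g(x)u\big).$$
Our controllers hold an input $u_j$ during *step* $j$, which is the interval $[j\Delta t,(j+1)\Delta t)$. We set $x_j=x(j\Delta t)$.

### A. Control Barrier Functions under Sampling

The first two assumptions follow [1], [2].

**Assumption 1.** The set $\mathcal C$ is compact and $h(x(0))>0$. Bounds $\|\dot x\|\le M_{\dot x}$ and $|\dot h|\le M$ on $\mathcal C\times\mathcal U$ are known.

**Assumption 2.** For a known extended class $\mathcal K_\infty$ function $\alpha$ and a known $\epsilon>0$,
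$$\max_{u\in\mathcal U}\dot h(x,u)\ge-\alpha(h(x))+\epsilon\qquad\forall x\in\mathcal C.$$

Evaluating this at a boundary point gives $\epsilon\le M$. We fix $h_0\in(0,h(x(0))]$ with $\alpha(h_0)\le\epsilon/16$.

**Assumption 3.** For a known $L>0$ and every $u\in\mathcal U$, the function $\dot h(\cdot,u)$ is $L$-Lipschitz on $\mathcal C$. We write $\Lambda=LM_{\dot x}$.

Such an $L$ exists whenever $\partial h/\partial x$ is locally Lipschitz. This is the only regularity we add to [1], and Theorem 2 does not need it.

Rates refer to $\epsilon\to0$ with the other constants fixed. As in [2], they assume that $\alpha$ is $L_\alpha$-Lipschitz and $\alpha(h(x(0)))\ge\epsilon$, so that we can take $h_0=\epsilon/(16L_\alpha)$.

The following lemma lets good steps pay for bad ones, in the spirit of conservative bandits [8].

**Lemma 1.** *Let Assumption 1 hold, and suppose that, until $h$ first reaches zero:*

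*(a) during step $j$, $\dot h(x(t),u_j)\ge\dot h(x_j,u_j)-\epsilon/16$;*

*(b) there are costs $c_j\ge0$ with $\dot h(x_j,u_j)\ge-\alpha(h(x_j))+3\epsilon/8-c_j$;*

*(c) every block of $J$ consecutive steps costs at most $\epsilon J/4+R$, where $R\ge0$.*

*If $(R+2M)\Delta t<h_0$, then $h(x(t))>0$ for all $t\ge0$.*

*Proof.* Suppose that $h$ first vanishes at $t_*\in(b\Delta t,(b+1)\Delta t]$. Let $a\le b$ be the last index with $h(x_a)\ge h_0$. For $a<j<b$ we have $\alpha(h(x_j))\le\epsilon/16$, so $\dot h\ge\epsilon/4-c_j$ throughout step $j$. By (c), these steps together lower $h$ by at most $R\Delta t$. Steps $a$ and $b$ lower it by at most $M\Delta t$ each. Hence $h(x(t_*))\ge h_0-(R+2M)\Delta t>0$, a contradiction. ∎

### B. Gaussian Process Models and Information Gain

As in [1], we model the $i$-th entry of $f+gu$ with the kernel
$$k_i(z,z')=k_{f_i}(x,x')+\sum_{l=1}^m u_lk_{g_{i,l}}(x,x')u_l',\qquad z=(x,u).$$
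The component kernels only need to be continuous. We use a zero prior mean. A known prior model can be subtracted from the measurements and added back to the predictions.

**Assumption 4.** The $i$-th entry of $f+gu$ has RKHS norm at most $B_i$ with respect to $k_i$, where $B_i>0$ is known.

Taking a direct sum of feature maps shows that $\|\dot h\|_k\le B$, where
$$k(z,z')=\sum_{i=1}^n\partial_ih(x)\,k_i(z,z')\,\partial_ih(x'),\qquad B^2=\sum_{i=1}^nB_i^2.$$
All functions in this RKHS are affine in $u$. Let $\kappa^2=\max_{\mathcal C\times\mathcal U}k(z,z)$. When using Assumption 4, we enlarge $M$ if necessary so that $M\ge\kappa B$.

**Assumption 5.** While $x\in\mathcal C$, the controller has an estimate $\hat x(t)\in\mathcal C$ that is $M_{\dot x}$-Lipschitz in $t$ and satisfies, for all $u\in\mathcal U$,
$$|\dot h(\hat x,u)-\dot h(x,u)|\le\zeta,\qquad\alpha(h(\hat x))\le\alpha(h(x))+\zeta.$$
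In step $j$ it may measure $y_j=\dot h(x_j,u_j)+\xi_j$. Conditionally on the past and on $(x_j,\hat x_j,u_j)$, the noise is $\sigma$-sub-Gaussian, i.e., $\mathbb Ee^{a\xi_j}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

The setting of [1], [2] is the case $\hat x=x$, $\zeta=0$, with the measured $\dot x$ multiplied by $\partial h/\partial x$.

Given data $(z_i,y_i)_{i\le q}$ with Gram matrix $\mathbf K_q$, and given $\lambda>0$, the posterior mean and variance are
$$\mu_q(z)=\mathbf k^\top(\mathbf K_q+\lambda\mathbf I)^{-1}\mathbf y,\qquad s_q^2(z)=k(z,z)-\mathbf k^\top(\mathbf K_q+\lambda\mathbf I)^{-1}\mathbf k,$$
where $\mathbf k=(k(z,z_i))_{i\le q}$. Following [11], we treat $\lambda$ as a design parameter. A *GP with parameters $(N,\tau)$* uses $\lambda=N\tau^2$. For $A\subseteq\mathcal C$, define
$$\Gamma(A,\tau)=\sup_{q\ge1}\ \sup_{z_1,\dots,z_q\in A\times\mathcal U}\tfrac12\log\det\Big(\mathbf I+\frac{\mathbf K_q}{q\tau^2}\Big).$$
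Put $v_i=s_{i-1}^2(z_i)/\lambda$. Any $q\le N$ points of $A\times\mathcal U$ satisfy
$$\tfrac12\sum_{i\le q}\log(1+v_i)=\tfrac12\log\det(\mathbf I+\mathbf K_q/\lambda)\le\Gamma(A,\tau).\tag{1}$$

The next lemma combines a confidence bound of the type in [9] with a bound on the prediction errors.

**Lemma 2.** *Let Assumption 4 hold. Suppose that a GP with parameters $(N,\tau)$ receives at most $N$ adaptively chosen points with $y_i=a_i+\xi_i$. Here $|a_i-\dot h(z_i)|\le\tau B$, and $\xi_i$ is $\sigma$-sub-Gaussian given the past and $z_i$. Suppose that the left side of (1) never exceeds $\Gamma$, and that $\lambda B^2\ge2\sigma^2(\Gamma+2\ell)$. Then, with probability at least $1-e^{-\ell}$, for all $q$ and $z$,*
$$|\dot h(z)-\mu_q(z)|\le3Bs_q(z),\qquad\sum_{i\le q}\frac{(a_i-\mu_{i-1}(z_i))^2}{1+v_i}\le8\lambda B^2.$$
*Without noise, both bounds hold with certainty.*

*Proof.* Let $\|\psi\|_q^2=\lambda\|\psi\|_k^2+\sum_{i\le q}\psi(z_i)^2$. Cauchy–Schwarz gives $|\psi(z)|\le\|\psi\|_q\,s_q(z)/\sqrt\lambda$. Write $\mu^b$ for the posterior mean with target vector $b$. Every $\psi$ in the RKHS satisfies the following identity (see [10]):
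$$\sum_{i\le q}\frac{(b_i-\mu^b_{i-1}(z_i))^2}{1+v_i}+\|\psi-\mu_q^b\|_q^2=\sum_{i\le q}(b_i-\psi(z_i))^2+\lambda\|\psi\|_k^2.\tag{2}$$
Indeed, the right side is a quadratic in $\psi$ with minimizer $\mu_q^b$ and minimum $\lambda b^\top(\mathbf K_q+\lambda\mathbf I)^{-1}b$. By Cholesky factorization, this minimum equals the first sum.

For $(b,\psi)=(a,\dot h)$, the left side of (2) is therefore at most $2\lambda B^2$.

For $(b,\psi)=(\xi,0)$, put $\eta_i=\mu^\xi_{i-1}(z_i)$ and $S_q=\sum_{i\le q}\eta_i^2/(1+v_i)$. Then (2) rearranges to
$$S_q+\|\mu_q^\xi\|_q^2=\sum_{i\le q}X_i,\qquad X_i=\frac{2\eta_i\xi_i+v_i\xi_i^2}{1+v_i}.$$
These terms vanish without noise, so let $\sigma>0$. Writing $e^{c\xi^2}=\mathbb E_Ze^{\sqrt{2c}Z\xi}$ with $Z$ standard normal gives
$$\mathbb Ee^{t\xi+c\xi^2}\le(1-2c\sigma^2)^{-1/2}\exp\frac{t^2\sigma^2}{2-4c\sigma^2},\qquad0\le c<\frac1{2\sigma^2}.$$
Together with $2\sqrt{1+v}\le2+v$, this bounds the conditional expectation of $e^{X_i/(4\sigma^2)}$ by
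$$(1+v_i)^{1/4}\exp\frac{\eta_i^2}{8\sigma^2(1+v_i)}.$$
Ville's inequality for nonnegative supermartingales now shows that, with probability at least $1-e^{-\ell}$, for all $q$,
$$\sum_{i\le q}X_i\le S_q/2+2\sigma^2(\Gamma+2\ell).$$
Hence $S_q+\|\mu_q^\xi\|_q^2\le2\lambda B^2$. Finally, $\mu=\mu^a+\mu^\xi$, so the triangle inequality yields
$$\sum_{i\le q}\frac{(a_i-\mu_{i-1}(z_i))^2}{1+v_i}+\|\dot h-\mu_q\|_q^2\le8\lambda B^2.$$
Both claims follow. ∎

Bounds on the information gain over full-dimensional sets are well known [12], [13]. We also need a bound that is uniform over curves and has no logarithmic factor.

**Lemma 3.** *As $\tau\to0$:*

*(i) $\tau^2\Gamma(\mathcal C,\tau)\to0$.*

*(ii) For squared-exponential component kernels, $\Gamma(\mathcal C,\tau)=O(\log^{n+1}(1/\tau))$.*

*(iii) For Matérn-$\nu$ component kernels and fixed $c,D>0$, $\Gamma(A,\tau)=O(\tau^{-2D/(2\nu+D)})$. This is uniform over all $A\subseteq\mathcal C$ that can be covered by $cr^{-D}$ balls of radius $r$ for every $r\le1$.*

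*Proof.* Let $\chi_1\ge\chi_2\ge\dots$ be the eigenvalues of $\mathbf K_q/q$. Their sum is at most $\kappa^2$. If the features of all points of $A\times\mathcal U$ lie within $\varrho$ of a $J$-dimensional subspace, then $\sum_{i>J}\chi_i\le\varrho^2$. Consequently,
$$2\Gamma(A,\tau)\le J\log(1+\kappa^2/\tau^2)+\varrho^2/\tau^2.\tag{3}$$
The features form a compact set, so every $\varrho>0$ admits a finite $J$. This proves (i).

A feature map of $k$ is a direct sum of component feature maps multiplied by bounded scalars. It thus suffices to approximate the feature $\omega\mapsto e^{\mathrm i\omega^\top x}$ of one component, in $L^2$ of its spectral measure. On a ball of radius $r$, take the Taylor polynomial in $x$ of degree less than $P$. Its error is at most $(r\|\omega\|)^P/P!$. As $x$ varies, these approximations span a space of dimension at most $P^n$.

For (ii), use one ball containing $\mathcal C$. The spectral measure is Gaussian, so $\varrho^2\le C^P/P!=O(e^{-P})$ for some constant $C$. Take $P=\lceil2\log(1/\tau)\rceil$ in (3).

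For (iii), the spectral density is $O((1+\|\omega\|^2)^{-\nu-n/2})$. Fix $P>\nu$ and, on each ball, set the approximation to zero for $\|\omega\|>1/r$. The squared error is at most $\min\{1,(r\|\omega\|)^{2P}\}$, which integrates to $O(r^{2\nu})$. The total dimension is $O(r^{-D})$. Hence $\sum_{i>J}\chi_i=O(J^{-2\nu/D})$, and monotonicity gives $\chi_i\le Ci^{-1-2\nu/D}$. Therefore
$$2\Gamma(A,\tau)\le\int_0^\infty\log\big(1+C\tau^{-2}t^{-1-2\nu/D}\big)\,dt=C'\tau^{-2D/(2\nu+D)}.\qquad∎$$

Our last tool is the log-determinant design of Foster et al. [14].

**Lemma 4** (cf. [14]). *Let $\theta$ be affine on $\mathcal U$, let $G=\max_{\mathcal U}\theta-\theta$, and let $\rho>0$. There is a distribution $p$ on $\mathcal U$ with $\mathbb E_pG\le\rho$ such that, for every affine $e$ and every $u\in\mathcal U$,*
$$e(u)^2\le d\,(1+G(u)/\rho)\,\mathbb E_pe^2.$$

*Proof.* Let the entries of $\phi$ be a basis of the affine functions on $\mathcal U$, of size $d'\le d$. Put $Q_p=\mathbb E_p\phi\phi^\top$, and let $p$ maximize $\log\det Q_p-(d'/\rho)\mathbb E_pG$. Differentiating toward the point mass at $u$ gives
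$$0\le\phi(u)^\top Q_p^{-1}\phi(u)\le d'+(d'/\rho)\big(G(u)-\mathbb E_pG\big).$$
A point with $G(u)=0$ yields the first claim. Cauchy–Schwarz yields the second. ∎

## III. Recovering Feasibility with Exact States

Suppose that $x_j$ is measured exactly. The difference quotient $y_j=(h(x_{j+1})-h(x_j))/\Delta t$ is then within $\Lambda\Delta t$ of $\dot h(x_j,u_j)$. Estimates of this kind are used in [5], [6]. We combine them with the switching rule of [1], [2], whose exploratory steps we call *probes*.

Let $\Theta_j$ be the set of affine functions $\theta:\mathcal U\to[-M,M]$ with
$$|\theta(u_i)-y_i|\le L\|x_j-x_i\|+\Lambda\Delta t\quad\text{for all probes }i<j.\tag{4}$$
This set contains $\dot h(x_j,\cdot)$. Let $\mathrm{LCB}_j(u)$ and $\mathrm{UCB}_j(u)$ be the minimum and maximum of $\theta(u)$ over $\Theta_j$. The certified inputs are
$$\Pi_j=\{u\in\mathcal U:\mathrm{LCB}_j(u)\ge-\alpha(h(x_j))+\epsilon/2\}.\tag{5}$$

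**Algorithm 1.** In step $j$:

1. *Filter.* If $\Pi_j\ne\emptyset$, apply any of its elements, e.g., one closest to a nominal input.
2. *Probe.* Otherwise, apply a maximizer $u_j$ of $\mathrm{UCB}_j$ and store $(x_j,u_j,y_j)$. If $\operatorname{conv}\mathcal U$ is a polytope, choose a vertex, which is possible because $\mathrm{UCB}_j$ is convex.

The *width* of a probe is $w_j=\mathrm{UCB}_j(u_j)-\mathrm{LCB}_j(u_j)$. Since $\mathrm{UCB}_j(u_j)\ge\max_u\dot h(x_j,u)$ and $u_j\notin\Pi_j$, Assumption 2 gives
$$w_j>\epsilon/2,\qquad\dot h(x_j,u_j)\ge\max_u\dot h(x_j,u)-w_j.\tag{6}$$

Let $I=\lceil\log_2(4M/\epsilon)\rceil$, and let $K$ be the least positive integer with $2^K>(1+32KM^2/\epsilon^2)^d$. Then $K=O(d\log(dM/\epsilon))$. The following count is a local version of the eluder argument [15].

**Lemma 5.** *Let $a\ge\epsilon/2$ and $\Lambda\Delta t\le\epsilon/(12\sqrt K)$. Fewer than $K$ probes of width greater than $a$ start in any set of diameter at most $a/(6\sqrt KL)$.*

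*Proof.* Suppose there are $K$ such probes. Number them chronologically and put $\phi_q=(1,u_q^\top)^\top$. At the $q$-th probe, the difference of two admissible affine functions has a coefficient vector $e_q$ with $e_q^\top\phi_q>a$ and $|e_q^\top\phi_i|\le2M$ for all $i$. By (4), it also satisfies $|e_q^\top\phi_i|\le2a/(3\sqrt K)$ for $i<q$.

Work in the span of the $\phi_i$, projecting $e_q$ onto it, and define
$$W_q=\frac{a^2}{8KM^2}\sum_{i\le K}\phi_i\phi_i^\top+\sum_{i<q}\phi_i\phi_i^\top.$$
Then $e_q^\top W_qe_q\le a^2/2+4a^2/9<a^2$. Cauchy–Schwarz gives $\phi_q^\top W_q^{-1}\phi_q>1$, so $\det W_{q+1}>2\det W_q$. However, $W_{K+1}=(1+8KM^2/a^2)W_1$. Thus $2^K<(1+32KM^2/\epsilon^2)^d$, a contradiction. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let*
$$\frac1{\Delta t}\ge\max\Big\{\frac{10KM}{h_0},\ \frac{48IK^{3/2}\Lambda}{\epsilon}\Big\}.\tag{7}$$
*Then Algorithm 1 keeps $h(x(t))>0$ for all $t\ge0$, and $\Pi_j$ is empty in only finitely many steps. If $\operatorname{conv}\mathcal U$ is a polytope with $V$ vertices, (7) can be replaced by*
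$$\frac1{\Delta t}\ge\max\Big\{\frac{5VM}{h_0},\ \frac{16V\Lambda}{\epsilon}\Big\}.\tag{8}$$

*Proof.* We apply Lemma 1. Either condition gives $\Lambda\Delta t\le\epsilon/16$, hence (a). By (5) and (6), (b) holds with cost zero for filter steps and cost $w_j$ for probes. To verify (c), fix a block of $J$ steps.

Assume (7). Cut the block into time intervals of length $a/(6\sqrt K\Lambda)$, where $a\ge\epsilon/2$. By Lemma 5, it contains at most $K(1+6\sqrt K\Lambda J\Delta t/a)$ probes of width greater than $a$. Every width lies in $(a,2a]$ for one of the values $a=2^i\epsilon/2$, $0\le i<I$, and these values sum to less than $4M$. The block therefore costs at most
$$\sum_a2aK\Big(1+\frac{6\sqrt K\Lambda J\Delta t}{a}\Big)\le8KM+12IK^{3/2}\Lambda J\Delta t\le8KM+\frac{\epsilon J}4.$$
Since $K\ge2$, Lemma 1 applies with $R=8KM$. The number of probes is finite by Lemma 5 with $a=\epsilon/2$ and compactness of $\mathcal C$.

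Now assume (8). The first probe of each vertex in the block costs at most $2M$. If $i<j$ are successive probes of the same vertex, (4) gives
$$w_j\le2(L\|x_j-x_i\|+\Lambda\Delta t)\le4\Lambda(j-i)\Delta t.$$
The block thus costs at most $2VM+4V\Lambda J\Delta t\le2VM+\epsilon J/4$, and Lemma 1 applies with $R=2VM$. By (4) and (6), any two probes of the same vertex start more than $3\epsilon/(16L)$ apart. Hence there are finitely many. ∎

The frequencies (7) and (8) are $O(\epsilon^{-1}\log^{5/2}(1/\epsilon))$ and $O(\epsilon^{-1})$, respectively. Neither involves a kernel or the state dimension.

## IV. Recovering Feasibility with Noisy Derivatives

Difference quotients amplify state errors by $1/\Delta t$. We now give an algorithm that needs only the measurements of Assumption 5. It uses two GPs. The *certificate GP* retains all probes. The *recovery GP* is restarted periodically, as in nonstationary bandits [17]. It selects inputs through the reduction from bandits to online regression [14], [16], and these inputs pay back the cost of the probes.

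Fix $\delta\in(0,1)$. Choose $\Gamma_c\ge1$ such that
$$\Gamma(\mathcal C,\tau_c)\le\Gamma_c,\qquad\tau_c=\frac{\epsilon}{21B\sqrt{\Gamma_c}}.$$
Such a value exists by Lemma 3(i). Define
$$N_c=\Big\lceil3\Gamma_c+\frac{2\sigma^2(\Gamma_c+2\log(2/\delta))}{\tau_c^2B^2}\Big\rceil,\qquad\Delta N=6N_c+\frac{48M\Gamma_c}{\epsilon}.$$
Next, put $\ell=\log(6\Delta N/\delta)$, $\rho=\epsilon/56$ and $\tau_r=\rho/(3B\sqrt d)$. Let $\Gamma_r$ bound $\Gamma(A,\tau_r)$ for all *curves* $A\subseteq\mathcal C$ of length at most $M_{\dot x}h_0/\epsilon$, and set
$$N_r=\Big\lceil\frac{2\sigma^2(\Gamma_r+2\ell)+M^2\ell}{\tau_r^2B^2}\Big\rceil.$$

The two GPs have parameters $(N_c,\tau_c)$ and $(N_r,\tau_r)$, and we mark their posteriors with superscripts $c$ and $r$. The bounds $\mathrm{LCB}_j(u)$ and $\mathrm{UCB}_j(u)$ are now $\mu^c(\hat x_j,u)\mp3Bs^c(\hat x_j,u)$. The set $\Pi_j$ is given by (5) with $\hat x_j$ in place of $x_j$, which is a second-order cone constraint as in [1]. We write $\bar w_j=\min\{w_j,2M\}$.

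**Algorithm 2.** Divide time into *epochs* of $N_r$ steps, and erase the recovery GP at the start of each epoch. Initialize a counter at zero. In step $j$, do one of the following:

1. *Filter.* If $\Pi_j\ne\emptyset$, apply any of its elements and take no measurement.
2. *Probe.* If $\Pi_j=\emptyset$ and the counter is zero, apply a maximizer of $\mathrm{UCB}_j$. Add $(\hat x_j,u_j,y_j)$ to the certificate GP, and set the counter to $\lceil8\bar w_j/\epsilon\rceil$.
3. *Recover.* Otherwise, draw $u_j$ from the distribution of Lemma 4 for $\theta=\mu^r(\hat x_j,\cdot)$. Add $(\hat x_j,u_j,y_j)$ to the recovery GP, and decrease the counter by one.

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold with $\zeta\le B\min\{\tau_c,\tau_r\}$. Suppose that*
$$\frac1{\Delta t}\ge\frac{\epsilon N_r}{h_0},$$
*and that $|\dot h(x,u)-\dot h(x',u)|\le\epsilon/16$ for all $u\in\mathcal U$ and $x,x'\in\mathcal C$ with $\|x-x'\|\le M_{\dot x}\Delta t$. Then, with probability at least $1-\delta$, Algorithm 2 keeps $h(x(t))>0$ for all $t\ge0$ and takes at most $\Delta N$ measurements. In all other steps the certificate is feasible.*

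The second condition holds for small $\Delta t$ by continuity of $k$. Under Assumption 3, it holds once $\Lambda\Delta t\le\epsilon/16$.

*Proof.* Throughout, we stop the algorithm if $h$ reaches zero.

*Number of measurements.* Apply Lemma 2 to the first $N_c$ probes. With probability at least $1-\delta/2$, the resulting confidence bounds are valid. We work on this event in the present paragraph. Each of these probes satisfies (6) at $\hat x_j$. Index them by $q$. Since $w_q=6Bs^c_{q-1}(z_q)$,
$$v_q=\frac{441\,\Gamma_cw_q^2}{36N_c\epsilon^2}>\frac{6\Gamma_cw_q}{N_c\epsilon}>\frac{3\Gamma_c}{N_c}.\tag{9}$$
On the other hand, (1) gives
$$\sum_q\min\{1,v_q\}\le2\Gamma_c/\log2<3\Gamma_c.\tag{10}$$
As $3\Gamma_c/N_c\le1$, fewer than $N_c$ probes ever occur, and the bounds remain valid for all time. By (9) and (10), the probes with $v_q\le1$ have total width at most $N_c\epsilon/2$, and there are at most $3\Gamma_c$ others. The number of probes and recovery steps is thus at most
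$$\sum_q\Big(2+\frac{8\bar w_q}\epsilon\Big)\le2N_c+\frac8\epsilon\Big(\frac{N_c\epsilon}2+6M\Gamma_c\Big)=\Delta N.$$

*Regret within an epoch.* Consider an epoch that contains a recovery step, and condition on the history at the start of its first such step. Index its recovery steps by $q$, with $p_q$ and $G_q$ as in Lemma 4. Define the error and the regret by
$$e_q(u)=\dot h(x_q,u)-\mu^r_{q-1}(\hat x_q,u),\qquad r_q=\max_u\dot h(x_q,u)-\dot h(x_q,u_q).$$
If $u^*$ attains the maximum, then $r_q=G_q(u_q)-G_q(u^*)+e_q(u^*)-e_q(u_q)$. Lemma 4 and $\sqrt{ab}\le a+b/4$ give
$$e_q(u^*)\le\rho+G_q(u^*)+\frac d{4\rho}\mathbb E_{p_q}e_q^2,\qquad-e_q(u_q)\le\rho+\frac{e_q(u_q)^2}{4\rho}.$$
Hence
$$r_q\le2\rho+G_q(u_q)+\frac{d\,\mathbb E_{p_q}e_q^2+e_q(u_q)^2}{4\rho}.\tag{11}$$

Put $\mathcal E=N_r\tau_r^2B^2=N_r\rho^2/(9d)$. We have $\mathcal E\ge M^2\ell\ge\kappa^2B^2$, so $v_q\le1$ for the recovery GP. The estimates in the epoch lie on a curve of length at most $M_{\dot x}N_r\Delta t\le M_{\dot x}h_0/\epsilon$. Lemma 2 therefore applies with $\Gamma_r$. With probability at least $1-e^{-\ell}$,
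$$\max_u|e_q(u)|\le3M+\zeta\le4M\ \text{ for all }q,\qquad\sum_qe_q(u_q)^2\le16\mathcal E.\tag{12}$$

For adapted variables $Y_q\in[0,b]$ with conditional means $\bar Y_q$, each of the bounds
$$\textstyle\sum Y_q\le2\sum\bar Y_q+b\ell,\qquad\sum\bar Y_q\le2\sum Y_q+2b\ell$$
fails with probability at most $e^{-\ell}$. This follows from the exponential Markov inequality, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Apply the first bound to $G_q(u_q)$ and the second to $e_q(u_q)^2$, replacing both variables by zero when $\max_u|e_q(u)|>4M$. That event is determined before $u_q$ is drawn, and outside it $G_q\le10M$. With probability at least $1-3e^{-\ell}$, we obtain (12) together with
$$\sum_qG_q(u_q)\le2\rho N_r+10M\ell,\qquad\sum_q\mathbb E_{p_q}e_q^2\le32\mathcal E+32M^2\ell\le64\mathcal E.$$
Since $d\ge2$ and $10M\ell\le10\mathcal E/M\le\rho N_r$, summing (11) gives
$$\sum_qr_q\le5\rho N_r+\frac{(16d+4)\mathcal E}{\rho}\le7\rho N_r=\frac{\epsilon N_r}8.\tag{13}$$
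Take a union bound over the first $\lfloor\Delta N\rfloor$ epochs that contain a recovery step. Its failure probability is at most $3\Delta Ne^{-\ell}=\delta/2$. On the event from the first part there are no further such epochs. Hence, with probability at least $1-\delta$, the confidence bounds are valid and (13) holds in every epoch.

*Safety.* On this event we apply Lemma 1. Condition (a) holds by hypothesis. Assign cost zero to filter steps, cost $\bar w_j$ to probes, and the regret to recovery steps. For recovery steps, (b) follows from Assumption 2. For the other steps, (5), (6) and $|\dot h|\le M$ give
$$\dot h(\hat x_j,u_j)\ge-\alpha(h(\hat x_j))+\epsilon/2-c_j.$$
Passing from $\hat x_j$ to $x_j$ loses at most $2\zeta\le\epsilon/8$, which proves (b).

Now take a block of $J$ steps. Every probe in it except the last is followed by at least $8\bar w_j/\epsilon$ recovery steps before the next probe. The probes therefore cost at most $\epsilon J/8+2M$. The block meets at most $J/N_r+2$ epochs and regrets are nonnegative, so by (13) the recovery steps cost at most $\epsilon J/8+\epsilon N_r/4$. Thus (c) holds with $R=\epsilon N_r/4+2M$. Finally, $N_r\ge M^2/\rho^2\ge16M/\epsilon$, so
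$$(R+2M)\Delta t\le\epsilon N_r\Delta t/2<h_0.\qquad∎$$

**Corollary 1.** *If Assumption 3 also holds, the frequency required by Theorem 2 is*
$$O\big(\epsilon^{-2}\log^{n+1}(1/\epsilon)+\epsilon^{-2}\log(1/\delta)\big)$$
*for squared-exponential kernels, and*
$$O\big(\epsilon^{-2-\frac2{2\nu+1}}+\epsilon^{-2}\log(1/\delta)\big)$$
*for Matérn-$\nu$ kernels. Moreover, $\Delta N=O(\epsilon^{-2}\Gamma_c(\Gamma_c+\log(1/\delta)))$, with $\Gamma_c=O(\log^{n+1}(1/\epsilon))$ and $\Gamma_c=O(\epsilon^{-n/\nu})$, respectively.*

*Proof.* For squared-exponential kernels, Lemma 3(ii) bounds both $\Gamma_c$ and $\Gamma_r$. For Matérn kernels, Lemma 3(iii) with $D=n$ shows that a large multiple of $\epsilon^{-n/\nu}$ is an admissible $\Gamma_c$. With $D=1$ it gives $\Gamma_r=O(\epsilon^{-2/(2\nu+1)})$. In both cases $\ell=O(\log(1/(\epsilon\delta)))$, and the frequency is $O(N_r)$. ∎

**Remark 1.** Under Assumption 4, Algorithm 1 can also use a certificate GP, with $\sigma=0$ and the difference quotients as data. If $\Lambda\Delta t\le\tau_cB$, Lemma 2 allows us to add the constraints $|\theta(u)-\mu^c(x_j,u)|\le3Bs^c(x_j,u)$ to (4). The proof of Theorem 1 is unaffected. Every probe now has $6Bs^c>\epsilon/2$, so the argument of (9) and (10) limits their number to $3\Gamma_c$. For squared-exponential kernels, this gives certain safety from $O(\log^{n+1}(1/\epsilon))$ data points, at a frequency of $\epsilon^{-1}$ times a power of $\log(1/\epsilon)$.

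## V. Lower Bounds on the Sampling Frequency

In this section, the component kernels are either all squared-exponential with unit lengthscale or all Matérn-$\nu$ with $\nu>1$. We take $\alpha(h)=h$ and $h(x(0))=\epsilon$. The last construction places bump functions, familiar from kernel bandit lower bounds [18], along a trajectory that the controller cannot avoid.

**Theorem 3.** *There are a smooth $h$ and constants $M_{\dot x},M,L,B_i$ and $c>0$, independent of $\epsilon$ and $\delta$, such that the following holds for small $\epsilon$. Suppose that a possibly randomized controller is safe with probability at least $1-\delta\ge7/8$ for every system satisfying Assumptions 1–4 with these constants.*

*(i) Let $\mathcal U$ consist of zero and the $m$ coordinate vectors, and let inputs be held for time $\Delta t$. Even with exact measurements, $1/\Delta t\ge m/(2\epsilon)$.*

*(ii) Let $\mathcal U=[-1,1]$, and require safety for every estimate satisfying Assumption 5 with $\zeta=0$ and independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. Allow arbitrary input signals and any measurement times at least $\Delta t$ apart. Then $1/\Delta t\ge c\sigma^2\epsilon^{-2}\log(1/\delta)$.*

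*(iii) In the setting of (ii), for Matérn-$\nu$ kernels and $n\ge2$, also $1/\Delta t\ge c\sigma^2\epsilon^{-2-2/(2\nu+1)}$.*

*Proof.* We use two standard inequalities [19, Ch. 2]. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. We also use that the Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm [20, Ch. 10].

Let $h$ be smooth, radial and nonincreasing in $\|x\|$, with
$$h(x)=\int_{\|x\|}^1r^{-1}e^{r^2/2}\,dr\qquad\text{for }\|x\|\ge1/2.$$
Then $\mathcal C$ is the unit ball. Put $g_0(x)=-xe^{-\|x\|^2/2}$. Its entries are Schwartz functions and derivatives of the squared-exponential kernel, so they lie in each RKHS under consideration. Consider
$$\dot x=f_0(x)+\theta(x,u)g_0(x),$$
with $\theta$ affine in $u$ and $f_0$ tangent to spheres about the origin. For $\|x\|\ge1/2$ we have $\dot h=\theta$. For $\|x\|<1/2$, $\dot h$ is a nonnegative multiple of $\theta$ and $h\ge\epsilon$. Assumption 2 therefore holds whenever $\max_u\theta\ge\epsilon$. In (i) and (ii), $f_0=0$ and $\theta$ is bounded and independent of $x$, so Assumptions 1, 3 and 4 hold with fixed constants.

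(i) Let $\theta$ equal $1$ at one uniformly random point of $\mathcal U$ and $-1$ at the other $m$ points. Until that point is applied, all observations agree with those for $\theta\equiv-1$. The first $\lceil m/2\rceil$ inputs thus miss it with probability at least $1/2$. In that case $\dot h=-1$, and the state leaves $\mathcal C$ unless $\lceil m/2\rceil\Delta t\le\epsilon$.

(ii) Let $\theta=\epsilon(2-24(1-bu))$ with an unknown sign $b\in\{\pm1\}$. Obtain $\hat x$ by moving $x$ along its ray to the level
$$h(\hat x)=\max\{0,\,2h(x)-6\epsilon\}$$
if $h(x)\le6\epsilon$, and set $\hat x=x$ otherwise. This map is Lipschitz uniformly in $\epsilon$, does not increase $h$ on $\mathcal C$, and preserves $\dot h$. Assumption 5 therefore holds with $\zeta=0$ and a large enough fixed $M_{\dot x}$.

For $t\le1$ we have $h\le3\epsilon$, so $\hat x=x/\|x\|$ is constant and reveals nothing about $b$. If $b\int_0^1u\,dt\le0$, then $h(x(1))<0$. Hence the sign of $\int_0^1u\,dt$ identifies $b$ with error probability at most $\delta$. Flipping $b$ shifts the mean of a measurement by at most $48\epsilon$, which contributes at most $1152\epsilon^2/\sigma^2$ to the KL divergence. The chain rule and the Bretagnolle–Huber inequality give
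$$\Big(1+\frac1{\Delta t}\Big)\frac{1152\epsilon^2}{\sigma^2}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.$$

(iii) Let $f_0(x)$ be $(-x_2,x_1,0,\dots,0)^\top$ times a smooth radial cutoff that equals one for $\|x\|\le2$. Start on the positive first axis. For every input and $t\le1$, the direction of the state is then $o(t)=(\cos t,\sin t,0,\dots,0)^\top$.

Let $J=\lceil\epsilon^{-2/(2\nu+1)}\rceil$. Choose a smooth even $\varphi:\mathbb R\to[0,1]$ that equals one near zero, is supported in $(-1/2,1/2)$ and has integral $1/2$. For $i=1,\dots,J$ and signs $b_i$, set
$$\varphi_i(x)=\varphi\big(J(\|x\|-1)\big)\,\varphi\Big(J\,\angle\big(x,o(\tfrac{i-1/2}J)\big)\Big),$$
$$\theta(x,u)=\epsilon\Big(2-24\sum_i\varphi_i(x)(1-b_iu)\Big).$$
The $\varphi_i$ have disjoint supports of volume $O(J^{-n})$, and their derivatives of order $l$ are $O(J^l)$. Thus $\|\sum_i\pm\varphi_ig_0\|_{H^l}^2=O(J^{1-n+2l})$ for integers $l\ge0$, and for real $l\ge0$ by interpolation. At $l=\nu+n/2$ this is $O(J^{1+2\nu})=O(\epsilon^{-2})$, so Assumption 4 holds with fixed $B_i$.

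Since $\epsilon J\to0$, Assumptions 1 and 3 also hold with fixed constants. For the same reason, the radial factor of $\varphi_i$ equals one on $\{|h|\le50\epsilon\}$, which contains the trajectory for $t\le1$. The estimate from (ii) thus remains admissible, and $\hat x(t)=o(t)$ for $t\le1$. Moreover,
$$h(x(1))=\epsilon(3-24T),\qquad T=\sum_i\int_0^1\varphi_i(o(t))\,(1-b_iu(t))\,dt\in[0,1].$$

Draw the signs independently and uniformly, and suppose that
$$\Big(1+\frac1{J\Delta t}\Big)\frac{1152\epsilon^2}{\sigma^2}\le\frac12.\tag{14}$$
Up to time one, $b_i$ enters only the measurements taken in an interval of length $1/J$. With the other signs fixed, Pinsker's inequality shows that flipping $b_i$ changes the law of the input by at most $1/2$ in total variation. Hence $\mathbb E[b_iu(t)]\le1/2$ and $\mathbb ET\ge1/4$. Since $T\le1$, we get $\Pr(T>1/8)\ge1/7$. Some choice of signs therefore makes the system unsafe with probability at least $1/7>\delta$. So (14) is false, which proves the claim. ∎

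## VI. Discussion

### A. Sharpness of the Frequencies

For Matérn-$\nu$ kernels with $\nu>1$ and $n\ge2$, Corollary 1 and Theorem 3 identify the worst-case frequency under Assumption 5 as
$$\Theta\big(\epsilon^{-2-\frac2{2\nu+1}}+\epsilon^{-2}\log(1/\delta)\big).$$
The exponent does not depend on $n$ because a trajectory is one-dimensional. With exact states and polytopic inputs, the worst-case frequency of sample-and-hold control is $\Theta(1/\epsilon)$. Logarithmic gaps remain for general input sets in Theorem 1 and for squared-exponential kernels in Corollary 1. We do not claim that $\Delta N$ is optimal.

### B. Role of the State Measurement

Theorem 3(ii) and (iii) use an estimate that is accurate to $O(\epsilon)$ but cannot resolve smaller distances to the boundary. Some limitation of this kind is necessary, since Theorem 1 goes below these bounds when the state is exact.

### C. Practicability

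Both algorithms use piecewise constant inputs. Compared with [1], Algorithm 2 adds a second GP and the concave maximization in Lemma 4, for which [14] gives an efficient method. Our constants are not optimized, and those hidden in Corollary 1 depend on $n$. We have not evaluated the algorithms numerically.

## VII. Comparison with Previous Guarantees

The table lists sufficient frequencies for fixed $\delta$. Its first row inserts the standard bounds $\gamma_N=O(\log^{n+1}N)$ and $\gamma_N=\tilde O(N^{n/(2\nu+n)})$ into [2, Theorem 3.2], omitting logarithms in the Matérn case. We read the condition on $\Delta t$ in that theorem as an upper bound, in line with the discussion that follows it.

| Guarantee | Squared-exponential | Matérn-$\nu$ |
|---|---|---|
| [2, Theorem 3.2] | $\epsilon^{-3}\log^{2n+2}(1/\epsilon)$ | $\epsilon^{-3-4n/(2\nu-n)}$, for $2\nu>n$ |
| Theorem 2 | $\epsilon^{-2}\log^{n+1}(1/\epsilon)$ | $\epsilon^{-2-2/(2\nu+1)}$ |
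| Theorem 1 (certain safety) | $\epsilon^{-1}\log^{5/2}(1/\epsilon)$ | $\epsilon^{-1}\log^{5/2}(1/\epsilon)$ |

Both of our theorems apply with the measurements available in [1], [2]. For $\nu=5/2$ and $n=4$, the three exponents are $19$, $7/3$ and $1$. For $\nu=5/2$ and $n\ge5$, the first row gives no guarantee.

The lower frequency does not cost additional data. For squared-exponential kernels, $\Delta N$ has the same order as in [2]. For Matérn kernels, it falls from $\epsilon^{-2-4n/(2\nu-n)}$ to $\epsilon^{-2-2n/\nu}$.

Theorem 1 of [1] states a smaller data bound than [2], of order $\epsilon^{-2/(3(n+m+1))}\log(1/\epsilon)$. Its proof replaces $\Delta N$ by a power of $\Delta N$ without undoing the substitution, so we use [2] as the benchmark. Remark 1 improves on that stated bound as well.

## VIII. Conclusion

We have determined the exponent of the sampling frequency needed to keep an unknown control-affine system safe while its certificate is infeasible. The exponent is one with exact states. With noisy derivatives it is two for squared-exponential kernels and $2+2/(2\nu+1)$ for Matérn-$\nu$ kernels. The remaining logarithmic gaps and the optimal total number of measurements are left open.
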